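# Universality of the Generalized Differential Riccati Equation in Time-Invariant Stochastic Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati equation of a regular, time-invariant, deterministic linear quadratic (LQ) problem reduces to a linear system. This paper shows that its stochastic counterpart, the generalized Riccati equation (GRE), is universal, even with constant coefficients and one Brownian motion. Every polynomial differential system, restricted to a bounded set, is a subsystem of such a GRE in a sufficiently high dimension, with only the terminal weight indefinite. It follows that the optimal costs of time-invariant problems with a strongly regular Riccati solution are exactly the components of solutions of polynomial systems. Complicated dynamics is also robust within the class of single-input problems whose cost is the mean square of one terminal output. Given a nonempty open set of flows on a closed manifold, there is an open set of data in this class for which the optimal gain is asymptotic to an orbit of one of those flows. In the other direction, if the coefficients are analytic and every initial pair has an optimal control, then the value matrix is analytic and satisfies the GRE before the terminal time. A four-dimensional example is given whose optimal gain is governed by the Lorenz equations.

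**Key words.** stochastic LQ control, indefinite costs, generalized Riccati equation, universality, chaotic feedback gain, analyticity

**AMS subject classifications.** 93E20, 49N10, 37D10, 34A09

## 1. Introduction.

The subject of this paper is the stochastic linear quadratic (LQ) problem

$$
\begin{array}{ll}
\text{Minimize} & J(s,y;u)=E\Big\{\displaystyle\int_s^T (x'Qx+u'Ru)\,dt+x(T)'Hx(T)\Big\},\\[2mm]
\text{subject to} & dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(s)=y\in\mathbf R^n .
\end{array}\tag{1.1}
$$

The Brownian motion $W$ is scalar, $u$ takes values in $\mathbf R^m$, and the symmetric weights $Q,R,H$ may have any sign.

Chen, Li, and Zhou [3] discovered that (1.1) can be well-posed when $R$ is indefinite. To cover the case in which $R+D'PD$ is singular, Ait Rami, Moore, and Zhou [2] introduced the generalized Riccati equation (GRE)

$$
\begin{cases}
\dot P+PA+A'P+C'PC+Q-(PB+C'PD)(R+D'PD)^\dagger(B'P+D'PC)=0,\\
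P(T)=H,\\
\operatorname{range}(B'P+D'PC)\subseteq\operatorname{range}(R+D'PD),\qquad R+D'PD\ge0 .
\end{cases}\tag{1.2}
$$

Sun and Yong [15] showed that optimal feedback corresponds to solutions with a square integrable gain, which are called regular. Sun, Li, and Yong [13] then found problems with continuous optimal controls and no regular solution, so the equivalence stated in [2, Theorem 5.3] fails in general. Weaker feedback representations are studied in [20]. Zhang, Yang, and Meng [22] represent value matrices by a Riccati equation with an additional measure term.

Much less is known about what the solutions of (1.2) can be when the coefficients are constant. If $C=D=0$ and $R>0$, the equation is induced by a linear Hamiltonian system. Its solutions are quotients of exponential polynomials, and its phase portrait is described in [11]. For stochastic systems, the long-horizon results in [1, 7, 14, 9] give convergence to an algebraic Riccati equation under feasibility, positivity, or coercivity assumptions. They leave open whether the stochastic equation has a comparable structure in general. The following example suggests that it does not.

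*Example* 1.1. Minimize $E[x_0(T)+h_1x_1(T)+h_2x_2(T)+h_3x_3(T)]^2$ subject to

$$
\begin{aligned}
dx_0&=u\,dW, & dx_1&=(-10x_1+28x_2+u)\,dt,\\
dx_2&=(10x_1-x_2)\,dt-x_3\,dW,\qquad & dx_3&=-\tfrac83x_3\,dt+x_2\,dW .
\end{aligned}
$$

Let $z$ solve the Lorenz equations

$$
\dot z_1=10(z_2-z_1),\quad \dot z_2=28z_1-z_2-z_1z_3,\quad \dot z_3=z_1z_2-\tfrac83z_3,\qquad z(0)=(h_1,h_2,h_3). \tag{1.3}
$$

Section 6 shows that, for every horizon, the unique optimal control is

$$
u=-z_1(x_0+z_1x_1+z_2x_2+z_3x_3)-z_3x_2+z_2x_3, \tag{1.4}
$$

where $z$ is evaluated at the time to go $T-t$. Thus a time-invariant linear system with a nonnegative quadratic cost can have a chaotic optimal gain.

The purpose of this paper is to determine how far this phenomenon goes. There are three results.

1. Every polynomial vector field on a bounded set embeds exactly in a GRE with constant coefficients, without a change of time (Theorem 3.1). The uncontrolled system can be taken mean-square stable, with $Q\ge0$ and $R=I$. This identifies all optimal cost functions of strongly regular time-invariant problems (Corollary 3.5).

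2. Consider the time-invariant single-input problems with cost $E[hx(T)]^2$. Any behavior shared by an open set of flows on a closed manifold is the limiting behavior of the optimal gain for an open set of such problems, in a suitable dimension (Theorem 4.1).

3. Suppose that the coefficients are analytic and that every initial pair has an optimal control. Then the pseudoinverse creates no singularity of the value matrix before time $T$. The equivalence proposed in [2] holds, for regular solutions, once a formal power series condition at $T$ is added (Theorem 5.1). This fails for $C^\infty$ coefficients.

The idea of realizing arbitrary dynamics inside a given class of equations is due to others. Closest in spirit are the theorems of Smale [12] for competitive systems and of Tao [17] and Torres de Lizaur [18] for the Euler equation. For the GRE there are two particular obstacles. The Riccati flow is order preserving and concave, and one Brownian motion provides only one noise channel. The second is overcome by using iterated integrals of $W$ to produce exponentially many uncorrelated channels, where the embedding needs only polynomially many.

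Section 2 contains preliminaries, and sections 3–5 prove the three results in turn. Section 6 treats two examples, and section 7 concludes.

## 2. Problem formulation and preliminaries.

**2.1. Notation.** We write $M'$ for the transpose, $M^\dagger$ for the Moore–Penrose pseudoinverse, and $\mathcal S^n$ for the symmetric $n\times n$ matrices. The letter $c$ in estimates denotes a positive constant that may change from line to line. For $P\in\mathcal S^n$ put

$$
F(P)=PA+A'P+C'PC+Q,\qquad L(P)=B'P+D'PC,\qquad N(P)=R+D'PD,
$$

and $\mathcal R(P)=F(P)-L(P)'N(P)^\dagger L(P)$.

**2.2. Problem formulation.** The coefficients are deterministic and continuous in $t$. In sections 3 and 4 they are constant. A control is admissible if it is square integrable and progressively measurable for the augmented filtration of $W$. Put $V(s,y)=\inf_uJ(s,y;u)$.

The problem is *well-posed* if $V(s,y)>-\infty$ for all $(s,y)\in[0,T)\times\mathbf R^n$. It is *solvable* if all these infima are attained. The uncontrolled system with constant coefficients is *mean-square stable* if the operator $X\mapsto AX+XA'+CXC'$ has its spectrum in the open left half-plane.

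**2.3. Generalized Riccati equation.**

**Definition 2.1.** *An absolutely continuous $P$ that satisfies* (1.2) *a.e. is a* regular solution *if its gain $-N(P)^\dagger L(P)$ is square integrable. It is* strongly regular *if $N(P)\ge\delta I$ for some $\delta>0$. A* stationary pair *on a compact interval consists of an absolutely continuous symmetric $P$ and a square integrable $K$ such that, a.e.,*

$$
\dot P+F(P)+L(P)'K=0,\qquad N(P)K+L(P)=0. \tag{2.1}
$$

The second equation implies the range condition in (1.2), as well as $L'K=-L'N^\dagger L$ and $|N^\dagger L|\le|K|$. Hence the regular solutions are the first components of the stationary pairs on $[0,T]$ with $P(T)=H$ and $N(P)\ge0$.

**Proposition 2.2** (see [13]). *If $J(0,0;u)\ge\varepsilon E\int_0^T|u|^2dt$ for some $\varepsilon>0$ and all admissible $u$, then the GRE has a strongly regular solution.*

**2.4. Some useful lemmas.** The first lemma is the completion of squares used in [2].

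**Lemma 2.3.** *If $(P,K)$ is stationary on $[s,t]$ and $x(s)=y$, then for every admissible control*

$$
E\Big\{\int_s^t(x'Qx+u'Ru)\,dr+x(t)'P(t)x(t)\Big\}=y'P(s)y+E\int_s^t(u-Kx)'N(P)(u-Kx)\,dr .
$$

*In particular, a regular solution gives $V(s,y)=y'P(s)y$, and its gain gives an optimal feedback. The optimal control is unique if the solution is strongly regular.*

*Proof.* Apply Itô's formula to $x'Px$ and use (2.1). A feedback with a square integrable gain produces an admissible control, by the standard estimate for linear equations. ∎

**Lemma 2.4.** *If the problem is well-posed, then $V(s,y)=y'P_*(s)y$ for a symmetric* value matrix *$P_*$. With $P_*(T)=H$, we have $N(P_*)\ge0$ and*

$$
y'P_*(s)y=\inf_uE\Big\{\int_s^t(x'Qx+u'Ru)\,dr+x(t)'P_*(t)x(t)\Big\},\qquad s\le t\le T. \tag{2.2}
$$

*Proof.* Well-posedness and homogeneity give $J(0,0;u)\ge0$. By Proposition 2.2, the GRE with $R+\varepsilon I$ in place of $R$ has a strongly regular solution $P_\varepsilon$. By Lemma 2.3, $P_\varepsilon$ is the value matrix of the perturbed problem and satisfies the perturbed form of (2.2). Take the infimum over $\varepsilon>0$ and interchange it with the infimum over $u$. This gives $P_\varepsilon\downarrow P_*$ and (2.2). Finally, $N(P_\varepsilon)+\varepsilon I>0$ yields $N(P_*)\ge0$. ∎

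**Lemma 2.5.** *If $P_1,P_2\in\mathcal S^n$ and $N(P_1)K_1+L(P_1)=0$, then for any $K_2$*

$$
\begin{aligned}
&|F(P_1)+L(P_1)'K_1-F(P_2)-L(P_2)'K_2|\\
&\qquad\le c(1+|K_1|)(1+|K_2|)|P_1-P_2|+|K_1|\,|N(P_2)K_2+L(P_2)| .
\end{aligned}\tag{2.3}
$$

*If the first components of two stationary pairs on an interval agree at one time, they agree throughout.*

*Proof.* The expression

$$
G(P,K_1,K_2)=F(P)+K_1'L(P)+L(P)'K_2+K_1'N(P)K_2 \tag{2.4}
$$

is affine in $P$, with Lipschitz constant at most $c(1+|K_1|)(1+|K_2|)$. At $P_1$ it equals $F(P_1)+L(P_1)'K_1$. At $P_2$ it equals $F(P_2)+L(P_2)'K_2+K_1'[N(P_2)K_2+L(P_2)]$. This proves (2.3). The last assertion follows from Gronwall's inequality, since $(1+|K_1|)(1+|K_2|)$ is integrable. ∎

## 3. Universality of the GRE.

Let $f$ be a polynomial vector field on $\mathbf R^d$, and let $\partial=\sum_if_i\,\partial/\partial z_i$ denote differentiation along $f$.

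**Theorem 3.1.** *Let $\mathcal G\subset\mathbf R^d$ be bounded. There are integers $n,m$ and constant coefficients with*

$$
B=0,\qquad Q\ge0,\qquad R=I
$$

*and a mean-square stable uncontrolled system, together with a polynomial map $\Pi:\mathbf R^d\to\mathcal S^n$ and vectors $y_1,\dots,y_d\in\mathbf R^n$, such that on $\mathcal G$*

$$
N(\Pi)>0,\qquad \mathcal R(\Pi)=\partial\Pi,\qquad y_i'\Pi(z)y_i=z_i . \tag{3.1}
$$

*Consequently, if $\dot z=f(z)$, $z([0,T])\subset\mathcal G$, and $H=\Pi(z(0))$, then $P(t)=\Pi(z(T-t))$ is a strongly regular solution of the GRE and*

$$
V(s,y_i)=z_i(T-s),\qquad i=1,\dots,d .
$$

After a dilation we may take $\mathcal G=(-1,1)^d$. We seek $A$ in the form $A_0-\frac12I$ and put $\mathcal D=\partial+1$. When $N(\Pi)>0$, the second relation in (3.1) becomes

$$
x'(\mathcal D\Pi)x=2x'\Pi A_0x+x'Qx+\min_u\big\{|u|^2+(Cx+Du)'\Pi(Cx+Du)\big\}. \tag{3.2}
$$

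We build a solution of (3.2) from small pieces.

**Definition 3.2.** *A* cell *has a state $x$, possibly a control $u$, constant matrices $A_*,C_*,Q_*$ with $Q_*\ge0$, and a symmetric polynomial matrix $\Pi_*(z)$. It also has finitely many inputs and outputs, each carrying a polynomial* label.

(i) *The* inputs *are constant vectors $v$ in the state space. They are $\Pi_*(z)$-orthogonal, for all $z$, to one another and to the range of $C_*$. The label of $v$ is $v'\Pi_*v$.*

(ii) *The* outputs *are constant linear forms $\ell_o(x,u)$, with labels $g_o(z)$.*

(iii) *For $z\in\mathcal G$,*

$$
x'(\mathcal D\Pi_*)x=2x'\Pi_*A_*x+x'(C_*'\Pi_*C_*+Q_*)x+\min_u\Big\{|u|^2+\sum_og_o\,\ell_o(x,u)^2\Big\}, \tag{3.3}
$$

*and the expression in braces is strictly convex in $u$.*

Take finitely many cells, and suppose that each output $o$ is assigned to an input $v(o)$ with the same label, no input being used twice. Let $\Pi,A_0,Q$ be the direct sums of the matrices $\Pi_*,A_*,Q_*$, and define

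$$
Cx+Du=\Big(\bigoplus C_*\Big)x+\sum_o\ell_o(x,u)\,v(o). \tag{3.4}
$$

By orthogonality,

$$
(Cx+Du)'\Pi(Cx+Du)=x'\Big(\bigoplus C_*'\Pi_*C_*\Big)x+\sum_og_o\ell_o^2 .
$$

Adding the identities (3.3) therefore gives (3.2), with $N(\Pi)>0$. The difficulty is to have enough inputs. The first kind of cell doubles their number.

**Lemma 3.3** (splitter). *For every polynomial $p$ there is a cell without control that has two inputs labeled $p$ and one output labeled $\mathcal D^4p$.*

*Proof.* Put $p_j=\mathcal D^jp$. On $\mathbf R^5$ let $Q_*=0$,

$$
A_*x=(0,0,x_2,0,x_4)',\qquad C_*x=(0,0,0,x_1,x_3)',
$$

and

$$
\begin{aligned}
x'\Pi_*x={}&2p_0(x_1^2+x_1x_2+x_2^2)+2p_1(x_1+x_2)x_3+p_2x_3^2\\
&+2p_1x_4^2+2p_2x_4x_5+p_3x_5^2 .
\end{aligned}\tag{3.5}
$$

The output is $x_5$, with label $p_4$. We have

$$
\begin{aligned}
2x'\Pi_*A_*x&=2p_1(x_1+x_2)x_2+2p_2x_2x_3+2p_2x_4^2+2p_3x_4x_5,\\
x'C_*'\Pi_*C_*x&=2p_1x_1^2+2p_2x_1x_3+p_3x_3^2 .
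\end{aligned}
$$

The sum of these expressions and $p_4x_5^2$ is (3.5) with each $p_j$ replaced by $p_{j+1}$, which is (3.3). The inputs are $(1,1,0,0,0)'/\sqrt6$ and $(1,-1,0,0,0)'/\sqrt2$. Their labels and the required orthogonality can be read from (3.5). ∎

The probabilistic reason for this lemma is that $tW(t)$ and $\int_0^t(t-2s)\,dW(s)$ are uncorrelated and have proportional variances for all $t$.

The second kind of cell supplies the nonlinearity. A *signed monomial* is a polynomial $\pm z^\alpha$, the constants $\pm1$ included. Carrying each signal with both signs is a familiar way to embed a system in a monotone one; compare [5].

**Lemma 3.4** (gate). *Let $q\ge1$ be an integer, let $\deg\mathcal Dp\le2q$, and let $\varepsilon>0$. There is a cell with scalar state, $A_*=C_*=0$, one input labeled $p$, and at most $5(2q+1)^{d+1}$ outputs. The output labels are signed monomials of degree at most $q+2$. Only the output forms depend on $\varepsilon$, and their coefficients of $x$ are proportional to $\varepsilon$.*

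*Proof.* Write $\mathcal Dp=\sum_\mu c_\mu\mu$ with $c_\mu>0$, where $\mu$ runs over at most $(2q+1)^d$ signed monomials. Put $Q_*=\sum_\mu c_\mu$. Factor each $\mu$ as $\mu_1\mu_2$, with signed monomials of degree at most $q$, and use the identities

$$
1-\mu_1\mu_2=\tfrac12(\mu_1-\mu_2)^2+\tfrac12(1-\mu_1^2)+\tfrac12(1-\mu_2^2),
$$

$$
1-(z_{i_1}\cdots z_{i_l})^2=\sum_{j=1}^l(z_{i_1}\cdots z_{i_{j-1}})^2(1-z_{i_j}^2).
$$

They give

$$
\mathcal Dp=Q_*-\sum_jb_jh_j^2 \tag{3.6}
$$

with at most $(2q+1)^{d+1}$ terms. Each $b_j$ is $1$ or $1-z_i^2$, and each $b_jh_j$ has at most two monomials, of degree at most $q+2$.

Take $\Pi_*=p$, the input $v=1$, and one control $u_j$ for each term. If $b_j=1-z_i^2$, create the output $u_j$ with label $-z_i^2$. For each term $a\nu$ of $b_jh_j$, where $a>0$ and $\nu$ is a signed monomial, create the two outputs

$$
\sqrt{a/2}\,(\varepsilon x\pm u_j/\varepsilon),\qquad\text{with labels }\pm\nu .
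$$

Together these two contribute $2a\nu xu_j$. The expression in braces in (3.3) is thus

$$
\sum_j(b_ju_j^2+2b_jh_jxu_j).
$$

It is strictly convex in $u$ for $z\in\mathcal G$, and its minimum is $-\sum_jb_jh_j^2x^2$. Now (3.3) follows from (3.6). ∎

*Proof of Theorem* 3.1. Let $\kappa\ge1$ be an integer bounding the degree of $f$, so that $\mathcal D$ raises degrees by at most $\kappa$. For $k\ge1$ put $q=(4k+1)\kappa+2$. Since $q$ is linear in $k$, we can fix $k$ so that

$$
2^k\ge10(q+3)^d(2q+1)^{d+1}. \tag{3.7}
$$

Let $\mu$ be any of the at most $2(q+3)^d$ signed monomials of degree at most $q+2$. Then

$$
\deg\mathcal D^{4k+1}\mu\le q+2+(4k+1)\kappa=2q,
$$

so Lemma 3.4 provides a gate with input label $\mathcal D^{4k}\mu$. Attach to it a binary tree of splitters. Level $i$ of the tree, $0\le i<k$, consists of $2^{k-1-i}$ splitters for the polynomial $\mathcal D^{4i}\mu$. For $i<k-1$ their outputs are assigned to the inputs of level $i+1$. The single output of level $k-1$ is assigned to the input of the gate. This leaves $2^k$ free inputs labeled $\mu$ at level $0$.

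Do this for every $\mu$. By (3.7), all the gates together have at most $2^k$ outputs, and each is labeled by one of the $\mu$. These outputs can therefore be assigned to distinct free inputs with the right labels. Construction (3.4) gives the first two relations in (3.1). For the third, take $y_i$ to be an input labeled $z_i$.

It remains to choose $\varepsilon$. The matrix $A_0$ does not depend on it, and $C=C_0+\varepsilon C_1$, where $\varepsilon C_1$ comes from the gate outputs. List the coordinates of the splitters by increasing level, and put those of the gates last. Then $A_0$ and $C_0$ are strictly lower triangular, so $X\mapsto A_0X+XA_0'+C_0XC_0'$ is nilpotent. Hence $X\mapsto AX+XA'+C_0XC_0'$ has the single eigenvalue $-1$. The uncontrolled system is therefore mean-square stable for small $\varepsilon>0$.

The last assertion follows from (3.1), the compactness of $z([0,T])$, and Lemma 2.3. ∎

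**Corollary 3.5.** *For a function $v:[0,T]\to\mathbf R$ the following are equivalent:*

(i) *$v=V(\cdot,y)$ for some $y$ and some problem* (1.1) *with constant coefficients whose GRE has a strongly regular solution.*

(ii) *$v$ is a component of a solution on $[0,T]$ of an autonomous polynomial differential system.*

*Proof.* If (i) holds, then the entries of $P$, the function $1/\det N(P)$, and $v=y'Py$ together solve a polynomial system. If (ii) holds, reverse time and apply Theorem 3.1 to a bounded set containing the trajectory. ∎

Thus $e^{s^2}$ is an optimal cost, and so are elliptic functions and Painlevé transcendents on intervals free of singular points. The deterministic formula in terms of exponential polynomials cannot extend to (1.2). Moreover, $\Pi$ has a linear left inverse. Every compact invariant set of a polynomial flow is therefore conjugate to a compact invariant set of a Riccati flow on which $R+D'PD>0$.

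## 4. Robust dynamics of the optimal gain.

Theorem 3.1 uses specially chosen data and does not assert that the embedded dynamics attracts other solutions. This section obtains both attraction and robustness for the *terminal least-squares problem*

$$
m=1,\qquad Q=0,\qquad R=0,\qquad H=h'h,\quad h\in\mathbf R^{1\times n}. \tag{4.1}
$$

Its data $(A,B,C,D,h)$ range over $\mathbf R^{2n^2+3n}$.

**Theorem 4.1.** *Let $M$ be a smooth compact connected manifold of positive dimension without boundary. Let $r\ge1$ be an integer, and let $\mathcal U$ be a nonempty open set of $C^r$ vector fields on $M$. There are an integer $n$ and a nonempty open set $\mathcal O\subset\mathbf R^{2n^2+3n}$ such that the following hold for all data in $\mathcal O$.*

(i) *The uncontrolled system is mean-square stable.*

(ii) *For every $T$ and every initial pair, problem* (4.1) *has the unique optimal control $u(t)=K(T-t)x(t)$, where the function $K$ does not depend on $T$.*

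(iii) *There are a vector field in $\mathcal U$ with flow $\varphi_\tau$, a $C^{r+1}$ embedding $\Theta:M\to\mathbf R^{1\times n}$, and a point $p\in M$ such that*

$$
|K(\tau)-\Theta(\varphi_\tau(p))|\le ce^{-\tau},\qquad\tau\ge0 .
$$

*The vector field and $\Theta$ depend only on $(A,B,C,D)$, and every $p\in M$ occurs as $h$ varies with the data remaining in $\mathcal O$.*

For instance, the nonvanishing vector fields on a circle give an open set of problems whose gain approaches a nonconstant periodic function. A neighborhood of the geodesic flow of a compact hyperbolic surface gives an open set of problems whose gain follows an Anosov flow.

**4.1. Solutions of rank one.** For a row vector $\xi$ put

$$
g(\xi)=\xi A-(\xi B)\,\xi C,\qquad \mathcal K(\xi)=-(\xi B)\,\xi-\xi C .
$$

The equation in the next lemma is of the type used to decouple linear forward-backward equations [21].

**Lemma 4.2.** *In problem* (4.1), *suppose that $hD\ne0$ and that*

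$$
\dot\xi=g(\xi)-(g(\xi)D)\,\xi,\qquad \xi(0)=h/(hD), \tag{4.2}
$$

*has a solution on $[0,T]$. Then $\xi D\equiv1$, and $P(T-\tau)=\lambda(\tau)\xi(\tau)'\xi(\tau)$ is a strongly regular solution of the GRE, where*

$$
\lambda(\tau)=(hD)^2\exp\int_0^\tau\big[2g(\xi)D-(\xi B)^2\big]\,dt .
$$

*The unique optimal control is $u(t)=\mathcal K(\xi(T-t))x(t)$.*

*Proof.* The function $\xi D-1$ solves a homogeneous linear equation and vanishes at $0$, so it vanishes identically. For $P=\lambda\xi'\xi$ we then have $N(P)=\lambda$ and $L(P)=-\lambda\mathcal K(\xi)$. Consequently,

$$
\mathcal R(P)=\lambda\big[\xi'g+g'\xi-(\xi B)^2\xi'\xi\big]=\frac{d}{d\tau}(\lambda\xi'\xi).
$$

Also $P(T)=h'h$, so Lemma 2.3 applies. ∎

**4.2. Two results from dynamics.** We use the following theorems.

**Proposition 4.3** (Takens [16, Theorem 3]). *Let $k=2\dim M+1$. For a generic pair consisting of a smooth vector field $X$ and a smooth function $w$ on $M$, the map $(w,Xw,\dots,X^{k-1}w):M\to\mathbf R^k$ is an embedding.*

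Let $Y$ be a smooth vector field on a Euclidean space, and let $M_0$ be a compact invariant $C^{r+1}$ submanifold without boundary. Its normal bundle is the quotient of the ambient tangent bundle by $TM_0$. Call $M_0$ *normally attracting* if, for some $a\ge0$ and $\gamma>(r+1)a+1$, the linearized flow has norm at most $ce^{a|t|}$ on $TM_0$ for all $t$, and at most $ce^{-\gamma t}$ on the normal bundle for $t\ge0$.

**Proposition 4.4** (Fenichel [6]; Hirsch, Pugh, and Shub [8, Theorem 4.1]). *Let $M_0$ be normally attracting for $Y$, and fix a compact neighborhood of $M_0$. There is an open neighborhood $\mathcal N$ of $M_0$ with the following property. Every smooth $\tilde Y$ sufficiently $C^{r+1}$-close to $Y$ on the compact neighborhood has a normally attracting manifold $\tilde M_0\subset\mathcal N$. It is the image of an embedding of $M_0$ that tends to the inclusion in $C^{r+1}$ as $\tilde Y\to Y$. Every orbit of $\tilde Y$ starting in $\mathcal N$ exists for all $t\ge0$ and stays within $ce^{-t}$ of an orbit on $\tilde M_0$.*

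**4.3. Proof of Theorem 4.1.**

*Step* 1: *A scalar equation.* By Proposition 4.3, choose a smooth $X\in\mathcal U$ and a function $w$ that give an embedding, and identify $M$ with its image in $\mathbf R^k$. For a function $\phi$ on $\mathbf R^k$ put

$$
Y_\phi(\eta)=(\eta_2,\dots,\eta_k,\phi(\eta))'.
$$

If $\phi_0$ is a smooth extension of $X^kw$, then $Y_{\phi_0}=X$ on $M$. Let $\varphi_t$ be the flow of $X$. Choose $a\ge0$ with $|d\varphi_t|\le ce^{a|t|}$, and fix $\gamma>(r+1)a+1$.

*Step* 2: *Making $M$ attracting.* We use a weighted Gramian feedback, as in [4]. Let $\nu$ be the normal bundle of $M$, and let $\Phi_t(p):\nu_p\to\nu_{\varphi_t(p)}$ be the linearized flow of $Y_{\phi_0}$. Let $\beta(p)\in\nu_p$ be the class of the last unit vector $e_k$, and put $\beta_t=\Phi_t(p)^{-1}\beta(\varphi_t(p))\in\nu_p$.

Add an input in the direction $e_k$ to the variational equation of $Y_{\phi_0}$. Up to feedback, the result is a chain of integrators, so it is controllable on $[0,1]$. Its quotient on $\nu$ is then controllable too. Thus the vectors $\beta_t$, $0\le t\le1$, span $\nu_p$, and

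$$
\Gamma(p)=\int_0^1e^{-2\gamma t}\beta_t\beta_t'\,dt
$$

is positive definite. Its inverse defines a smooth metric $\langle\cdot,\cdot\rangle_p$ on $\nu$. Using a tubular neighborhood, choose a smooth function $\psi$ that vanishes on $M$ and satisfies $d\psi_p(v)=-\langle\beta(p),v\rangle_p$ for $v\in\nu_p$.

The field $Y_{\phi_0+\psi}$ still equals $X$ on $M$. Trivialize $\nu$ along the orbit of $p$ by $\Phi_t(p)$. The normal variational equation of the new field is

$$
\dot v=-\beta_t\beta_t'\Gamma_t^{-1}v,\qquad \Gamma_t=\int_t^{t+1}e^{-2\gamma(s-t)}\beta_s\beta_s'\,ds ,
$$

where $\Gamma_t$ represents $\Gamma(\varphi_t(p))$. Since $\dot\Gamma_t\ge2\gamma\Gamma_t-\beta_t\beta_t'$,

$$
\frac d{dt}(v'\Gamma_t^{-1}v)\le-2\gamma\,v'\Gamma_t^{-1}v-(\beta_t'\Gamma_t^{-1}v)^2 .
$$

Hence $M$ is normally attracting for $Y_{\phi_0+\psi}$.

Approximate $\phi_0+\psi$ by a polynomial $\phi_1$ in $C^{r+1}$ on a large ball. By Proposition 4.4, $Y_{\phi_1}$ has a normally attracting copy $M_1$ of $M$, with rates $a_1,\gamma_1$, say. The induced vector field, pulled back to $M$, is $C^r$-close to $X$ and so belongs to $\mathcal U$.

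*Step* 3: *The control system.* Write

$$
Y_{\phi_1}(\eta)=S\eta+\phi(\eta)e_k,
$$

where $S$ is the companion matrix whose only eigenvalue is $-\gamma_1$ and $\phi$ is a polynomial. In the manner of Carleman linearization, take the state space $\mathbf R^n$ to be the space of polynomials $x(\eta)$ of degree at most $\max(2,\deg\phi)$. Define

$$
Ax=\nabla x\cdot S\eta,\qquad B=\phi,\qquad Cx=-\partial x/\partial\eta_k,\qquad D=1 .
$$

Row vectors $\xi$ are now linear functionals on polynomials. Since $AD=CD=0$, equation (4.2) reads

$$
\dot\xi(x)=\xi\big(\nabla x\cdot(S\eta+\xi(\phi)e_k)\big),\qquad \xi(1)=1. \tag{4.3}
$$

Introduce the mean and the central moments of $\xi$,

$$
\bar\eta_i=\xi(\eta_i),\qquad \mu(x)=\xi\big(x(\cdot-\bar\eta)\big),
$$

where $\mu$ is restricted to polynomials with no terms of degree $0$ or $1$. By Taylor's formula at $\bar\eta$, the pair $(\bar\eta,\mu)$ is a polynomial coordinate system, with polynomial inverse, on the hyperplane $\xi(1)=1$. We have $\mu=0$ exactly when $\xi$ is evaluation at $\bar\eta$. From (4.3),

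$$
\dot{\bar\eta}=S\bar\eta+\xi(\phi)e_k,\qquad
\dot\mu(x)=\xi\big(\nabla x(\eta-\bar\eta)\cdot S(\eta-\bar\eta)\big)=\mu(Ax).
$$

Thus $\{\mu=0\}$ is invariant and carries the field $Y_{\phi_1}$.

The operator $A$ preserves the homogeneous polynomials of degree $j$, and its only eigenvalue on them is $-j\gamma_1$. So $|\mu(\tau)|\le ce^{-3\gamma_1\tau/2}|\mu(0)|$. Along $M_1\times\{0\}$ the normal variational equation is block triangular with bounded coupling, and its diagonal blocks decay at the rates $\gamma_1$ and $3\gamma_1/2$. By variation of constants it decays at the rate $\gamma_1$. Hence $M_1\times\{0\}$ is normally attracting for (4.2).

*Step* 4: *The gain determines the point.* On $\{\mu=0\}$ the gain $\mathcal K$ is the functional $x\mapsto(\partial x/\partial\eta_k-\phi x)(\bar\eta)$. Its values on $1$, $\eta_i$, and $\eta_i\eta_k$ are, respectively,

$$
-\phi(\bar\eta),\qquad \delta_{ik}-\phi(\bar\eta)\bar\eta_i,\qquad (1+\delta_{ik})\bar\eta_i-\phi(\bar\eta)\bar\eta_i\bar\eta_k .
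$$

The first determines $\phi(\bar\eta)$. If this is nonzero, the second group determines $\bar\eta$; otherwise the third does. Likewise, a tangent vector $v$ annihilated by all their differentials satisfies $d\phi(v)=0$ and $\phi(\bar\eta)v=0$, and the third group gives $v=0$ when $\phi(\bar\eta)=0$. So $\mathcal K$ is an injective immersion on $\{\mu=0\}$, and it embeds the compact manifold $M_1\times\{0\}$.

*Step* 5: *Perturbing the data.* Subtract a large multiple of the identity from $A$. This makes the uncontrolled system mean-square stable. It changes neither $\mathcal K$ nor (4.2) on the hyperplane $\xi D=1$.

Now vary $(A,B,C,D)$ in a small open neighborhood, identifying the hyperplanes $\xi D=1$ by linear maps that are close to the identity and continuous in $D$. The vector field (4.2) and the map $\mathcal K$ are polynomial, with coefficients continuous in the data. Proposition 4.4 gives a normally attracting copy $\tilde M$ of $M$ and a fixed neighborhood $\mathcal N$. For a small enough neighborhood of the data, mean-square stability persists, the field induced on $M$ remains in $\mathcal U$, and $\mathcal K$ still embeds $\tilde M$.

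Let $\Theta$ be the embedding $M\to\tilde M$ followed by $\mathcal K$. Let $\mathcal O$ consist of these $(A,B,C,D)$ together with all $h$ such that $hD\ne0$ and $h/(hD)\in\mathcal N$. This set is open. Proposition 4.4 and Lemma 4.2 give (ii) and (iii), and taking $h\in\tilde M$ produces any prescribed $p$. ∎

In these problems $P$ itself tends to $0$ as the time to go increases, because it is nonnegative and bounded by the cost of the zero control. The limit solves the algebraic form of (1.2) with $R+D'PD=0$. The discontinuity of the pseudoinverse at that limit is what allows the gain to keep moving.

## 5. Open-loop optimal controls and analyticity.

Corollary 3.5 concerns strongly regular solutions. We now allow $R+D'PD$ to be singular and to change rank. Throughout this section the coefficients are real analytic on an open interval containing $[0,T]$. A *formal pair at $t_0$* is a pair $(\hat P,\hat K)$ of formal power series in $t-t_0$ that satisfies (2.1), with $\hat P$ symmetric.

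**Theorem 5.1.** *Let the coefficients be real analytic. If the problem is solvable, then $P_*$ is analytic on $[0,T)$ and satisfies the first and third lines of* (1.2) *there. Outside a set with no accumulation point in $[0,T)$, its gain agrees with a function analytic on $[0,T)$. Moreover, the following are equivalent:*

(i) *The GRE has a regular solution.*

(ii) *The problem is solvable, and there is a formal pair at $T$ with $\hat P(T)=H$.*

(iii) *The GRE has a solution analytic on $[0,T]$ whose gain agrees, outside a finite set, with a function analytic on $[0,T]$.*

*In particular, if $R(T)+D(T)'HD(T)>0$, then the problem is solvable if and only if the GRE has a regular solution.*

The first two lemmas show that square integrability of the gain forces analyticity.

**Lemma 5.2.** *Let $(P,K)$ be stationary on a nondegenerate interval with endpoint $t_0$. Then there is a formal pair at $t_0$ with $\hat P(t_0)=P(t_0)$.*

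*Proof.* Take $t_0=0$. We show by induction that there are polynomial matrices $P_j$ of degree at most $j$ with

$$
P-P_j=O(|t|^{j+1/2}). \tag{5.1}
$$

Such a $P_j$ is unique. It is therefore symmetric and is the truncation of $P_{j+1}$. For $j=0$, (5.1) holds because $\dot P$ is square integrable.

Assume (5.1). We first find an analytic $K_j$ such that

$$
N(P_j)K_j+L(P_j)=O(t^{j+1}). \tag{5.2}
$$

The Smith form over the ring of convergent power series gives invertible analytic matrices $U_1,U_2$ with $U_1N(P_j)U_2=\operatorname{diag}(t^{a_i})$. Here $a_i=\infty$ stands for a zero entry. By (2.1) and (5.1), each entry $\ell$ in row $i$ of $U_1L(P_j)$ satisfies, a.e. on one side of $0$,

$$
|\ell(t)|\le c(1+|K(t)|)\,|t|^{\min(a_i,\,j+1/2)} .
$$

If $\ell$ vanished to an order less than $\min(a_i,j+1)$, we would have $1+|K|\ge c|t|^{-1/2}$ there, contradicting $K\in L^2$. So row $i$ is divisible by $t^{a_i}$ or by $t^{j+1}$, and (5.2) can be solved row by row.

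Now let $K_j$ be any analytic solution of (5.2). Define the analytic matrix $\tilde P$ by $\tilde P(0)=P(0)$ and $\dot{\tilde P}=-F(P_j)-L(P_j)'K_j$. By (2.3),

$$
|\dot P-\dot{\tilde P}|\le c(1+|K|)\big(|P-P_j|+|t|^{j+1}\big). \tag{5.3}
$$

The Cauchy–Schwarz inequality gives $P-\tilde P=O(|t|^{j+1})$. The difference $\tilde P-P_j$ is analytic and $O(|t|^{j+1/2})$, hence $O(t^{j+1})$. It follows that $P-P_j=O(|t|^{j+1})$ and that

$$
\dot P_j+F(P_j)+L(P_j)'K_j=O(t^j). \tag{5.4}
$$

A second use of (5.3) gives $P-\tilde P=O(|t|^{j+3/2})$, which completes the induction.

The $P_j$ define a formal series $\hat P$. By (5.2), the equation $N(\hat P)\hat K+L(\hat P)=0$ is solvable modulo every power of $t$. The Smith form over $\mathbf R[[t]]$ shows that it has an exact solution $\hat K$. The truncations of $\hat K$ satisfy (5.2), and hence (5.4), for every $j$. Thus $(\hat P,\hat K)$ is a formal pair. ∎

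**Lemma 5.3.** *If $(\hat P,\hat K)$ is a formal pair at $t_0$, then $\hat P$ converges and is the first component of an analytic stationary pair on a two-sided neighborhood of $t_0$.*

*Proof.* Take $t_0=0$. Let $l$ be the rank of $\hat N=N(\hat P)$ over the field of formal Laurent series. If $l=0$, then $L(\hat P)=0$ and $\hat P$ solves a linear analytic equation, so we can take the gain $0$.

Let $l\ge1$. The $l\times l$ minors of the symmetric matrix $\hat N$ form a symmetric matrix of rank one. Therefore $(\det\hat N_{\sigma\sigma'})^2=\det\hat N_{\sigma\sigma}\det\hat N_{\sigma'\sigma'}$ for all index sets $\sigma,\sigma'$ of size $l$. The least order of vanishing $a$ among these minors is thus attained by a principal minor, with index set $\sigma$, say.

By Cramer's rule, every column of $\hat N$ is a combination of the columns in $\sigma$ with coefficients in $\mathbf R[[t]]$. We can therefore modify $\hat K$, without changing $\hat N\hat K$, so that its rows outside $\sigma$ vanish. This does not change $L(\hat P)'\hat K=-\hat K'\hat N\hat K$. Let $N_\sigma$ denote the principal submatrix of $N$, and let $L_\sigma,K_\sigma$ denote the rows in $\sigma$. Then

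$$
\hat K_\sigma=-N_\sigma(\hat P)^{-1}L_\sigma(\hat P),\qquad \dot{\hat P}+\mathcal R_\sigma(\hat P)=0,\qquad \mathcal R_\sigma:=F-L_\sigma'N_\sigma^{-1}L_\sigma . \tag{5.5}
$$

Fix $j>a$, and let $P_j,K_j$ be the truncations of $\hat P,\hat K$ to degree $j$. Substitute $P=P_j+t^jZ$, where $Z\in\mathcal S^n$ is a variable, and work with functions analytic near $(t,Z)=(0,0)$. Since $j>a$, $\det N_\sigma(P)$ is $t^a$ times a nonvanishing function, so $t^aN_\sigma(P)^{-1}$ is analytic. With $G$ as in (2.4),

$$
\mathcal R_\sigma(P)=G(P,K_j,K_j)-\rho'N_\sigma(P)^{-1}\rho,\qquad \rho=N_\sigma(P)(K_j)_\sigma+L_\sigma(P).
$$

The formal equations (2.1) show that both $\rho$ and $\dot P_j+G(P,K_j,K_j)$ are divisible by $t^j$. Hence

$$
\dot P_j+\mathcal R_\sigma(P_j+t^jZ)=-t^j\,\Psi(t,Z)
$$

with $\Psi$ analytic. The series $\hat Z=t^{-j}(\hat P-P_j)=\sum_{i\ge1}Z_it^i$ therefore solves

$$
t\dot Z+jZ=t\,\Psi(t,Z).
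$$

We finish with the classical majorant argument of Briot and Bouquet. The matrix $(i+j)Z_i$ is the coefficient of $t^{i-1}$ in $\Psi(t,\hat Z)$. Let $\Psi^+$ be obtained from $\Psi$ by taking absolute values of all Taylor coefficients. Since $i+j\ge i$, induction shows that $\hat Z$ is majorized entrywise by the analytic solution of $\dot Z=\Psi^+(t,Z)$, $Z(0)=0$. So $\hat P$ converges. By (5.5), $\hat K$ is meromorphic and has no pole at $0$, so it converges as well. ∎

The next two lemmas relate stationary pairs to the value matrix. The use of the mean state in the first of them follows Wang, Sun, and Yong [20].

**Lemma 5.4.** *If the problem is solvable and $0\le s<T$, then $P_*$ is the first component of a stationary pair on some interval $[s,s+\delta]$, $\delta>0$.*

*Proof.* Let $P_\varepsilon$, $0<\varepsilon\le1$, be as in the proof of Lemma 2.4. Denote its gain by $K_\varepsilon$ and its optimal pair from $(s,y)$ by $(x_\varepsilon,u_\varepsilon)$. If $u_*$ is optimal for the original problem, then

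$$
V(s,y)+\varepsilon\|u_\varepsilon\|^2\le J(s,y;u_\varepsilon)+\varepsilon\|u_\varepsilon\|^2\le V(s,y)+\varepsilon\|u_*\|^2,
$$

so $u_\varepsilon$ is bounded in $L^2$.

Define the matrix $X_\varepsilon$ by $X_\varepsilon(t)y=Ex_\varepsilon(t)$. Letting $y$ run through a basis, we see that $U_\varepsilon=K_\varepsilon X_\varepsilon$ is bounded in $L^2$. Since $\dot X_\varepsilon=AX_\varepsilon+BU_\varepsilon$ and $X_\varepsilon(s)=I$, we have $|X_\varepsilon-I|\le\frac12$ on an interval $[s,s+\delta]$ independent of $\varepsilon$. Hence $K_\varepsilon$ is bounded in $L^2(s,s+\delta)$.

On this interval

$$
\dot P_\varepsilon+F(P_\varepsilon)+L(P_\varepsilon)'K_\varepsilon=0,\qquad (N(P_\varepsilon)+\varepsilon I)K_\varepsilon+L(P_\varepsilon)=0 .
$$

As $P_\varepsilon(s)$ is bounded, Gronwall's inequality bounds $P_\varepsilon$ uniformly and $\dot P_\varepsilon$ in $L^2$. The convergence $P_\varepsilon\to P_*$ is therefore uniform. Along a sequence $\varepsilon\to0$, $K_\varepsilon$ converges weakly to some $K$, and the two equations pass to the limit. ∎

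**Lemma 5.5.** *Let the problem be well-posed, and let $(P,K)$ be stationary on $[t_1,t_0]\subseteq[0,T]$ with $P(t_0)=P_*(t_0)$. Then $P=P_*$ on $[t_1,t_0]$.*

*Proof.* By (2.2) and Lemma 2.3, for $s\in[t_1,t_0]$,

$$
y'P_*(s)y=y'P(s)y+\inf_uE\int_s^{t_0}(u-Kx)'N(P)(u-Kx)\,dt .
$$

The choice $u=Kx$ gives $P_*\le P$ on the interval. Then $N(P)\ge N(P_*)\ge0$, so the infimum is zero. ∎

*Proof of Theorem* 5.1. Let the problem be solvable, and fix $s\in[0,T)$. Lemmas 5.4, 5.2, and 5.3 give an analytic stationary pair $(P,K)$ on a two-sided neighborhood of $s$, with $P(s)=P_*(s)$. We have $P=P_*$ just to the right of $s$ by Lemmas 5.4 and 2.5. If $s>0$, the same holds just to the left by Lemma 5.5. Together with $N(P_*)\ge0$, this proves the assertions about $P_*$.

Near $s$ the gain is $-N^\dagger L=N^\dagger NK$. By Rellich's theorem [10, Chapter II, section 6], the analytic symmetric matrix $N(P)$ has analytic eigenvalues and analytic orthonormal eigenvectors. Except at isolated times, $N^\dagger N$ is the projection onto the eigenvectors whose eigenvalues do not vanish identically. This projection is analytic, which proves the assertion about the gain.

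Statement (i) implies (ii) by Lemmas 2.3 and 5.2. If (ii) holds, Lemmas 5.3 and 5.5 identify $P_*$ near $T$ with the first component of an analytic stationary pair. The preceding argument then applies on all of $[0,T]$, and compactness gives (iii). Clearly (iii) implies (i).

Finally, if $R(T)+D(T)'HD(T)>0$, the Riccati equation is an ordinary analytic equation near $(T,H)$. Its local solution supplies the formal pair in (ii). ∎

## 6. Two examples.

We first verify Example 1.1. There $D=(1,0,0,0)'$, $B=(0,1,0,0)'$, and $h=(1,h_1,h_2,h_3)$. For $\xi=(1,z_1,z_2,z_3)$,

$$
\xi A=\big(0,\ 10(z_2-z_1),\ 28z_1-z_2,\ -\tfrac83z_3\big),\qquad \xi B=z_1,\qquad \xi C=(0,0,z_3,-z_2).
$$

Thus $g(\xi)D=0$, and (4.2) is exactly (1.3), whose solutions exist for all positive times. Lemma 4.2 gives the control (1.4) and the value

$$
V(T-\tau,y)=\exp\Big(-\int_0^\tau z_1(t)^2dt\Big)\big[y_0+z_1(\tau)y_1+z_2(\tau)y_2+z_3(\tau)y_3\big]^2 .
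$$

The coefficient of $x_0$ in the optimal feedback is $-z_1(T-t)$. By Tucker's theorem [19], (1.3) has a strange attractor. For $n\le3$, equation (4.2) lives in dimension at most two, so its bounded solutions are subject to the Poincaré–Bendixson theorem.

The second example shows that Theorem 5.1 fails for $C^\infty$ coefficients. Let $T=2$ and consider

$$
dx=b(t)u\,dt,\qquad J=E\Big\{\int_s^2 r(t)u^2dt+x(2)^2\Big\}.
$$

Here $b,r\ge0$ are smooth, $b(t)>0$ exactly for $t<1$, and $r(t)>0$ exactly for $t>1$. If $s<1$, the smooth control $u=-yb/\int_s^1b^2dt$ has cost zero. If $s\ge1$, the zero control is optimal, with cost $y^2$. The problem is solvable and $R(T)+D(T)'HD(T)>0$. However, $P_*$ jumps at $t=1$, so the GRE has no regular solution.

## 7. Conclusion.

With constant coefficients and one Brownian motion, the strongly regular solutions of the GRE generate exactly the same functions as polynomial differential systems. In the terminal least-squares class, periodic and chaotic optimal gains occur for open sets of data. For solvable problems with analytic coefficients, the only obstruction to a regular solution lies at the terminal time.

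The state dimension in Theorem 3.1 is large, and no attempt has been made to minimize it. The robustness in Theorem 4.1 refers to perturbations of $(A,B,C,D,h)$; it does not cover adding a running cost or raising the rank of $H$. Theorem 5.1 does not describe $P_*(t)$ as $t\to T$ when no formal pair exists, and that question is left open.

## REFERENCES

[1] M. Ait Rami, X. Chen, J. B. Moore, and X. Y. Zhou, *Solvability and asymptotic behavior of generalized Riccati equations arising in indefinite stochastic LQ controls*, IEEE Trans. Automat. Control, 46 (2001), pp. 428–440.

[2] M. Ait Rami, J. B. Moore, and X. Y. Zhou, *Indefinite stochastic linear quadratic control and generalized differential Riccati equation*, SIAM J. Control Optim., 40 (2001), pp. 1296–1311.

[3] S. Chen, X. Li, and X. Y. Zhou, *Stochastic linear quadratic regulators with indefinite control weight costs*, SIAM J. Control Optim., 36 (1998), pp. 1685–1702.

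[4] V. H. L. Cheng, *A direct way to stabilize continuous-time and discrete-time linear time-varying systems*, IEEE Trans. Automat. Control, 24 (1979), pp. 641–643.

[5] G. A. Enciso, H. L. Smith, and E. D. Sontag, *Nonmonotone systems decomposable into monotone systems with negative feedback*, J. Differential Equations, 224 (2006), pp. 205–227.

[6] N. Fenichel, *Persistence and smoothness of invariant manifolds for flows*, Indiana Univ. Math. J., 21 (1971), pp. 193–226.

[7] S. Gaubert and Z. Qu, *The contraction rate in Thompson's part metric of order-preserving flows on a cone: Application to generalized Riccati equations*, J. Differential Equations, 256 (2014), pp. 2902–2948.

[8] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Math. 583, Springer, Berlin, 1977.

[9] Y. Hu, Z. Li, H. Wang, and J. Xiong, *Turnpike Properties for Exploratory Stochastic Linear-Quadratic Optimal Control with Indefinite Cost Functionals*, preprint, arXiv:2610.41139, 2026.

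[10] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[11] M. A. Shayman, *Phase portrait of the matrix Riccati equation*, SIAM J. Control Optim., 24 (1986), pp. 1–65.

[12] S. Smale, *On the differential equations of species in competition*, J. Math. Biol., 3 (1976), pp. 5–7.

[13] J. Sun, X. Li, and J. Yong, *Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems*, SIAM J. Control Optim., 54 (2016), pp. 2274–2308.

[14] J. Sun, H. Wang, and J. Yong, *Turnpike properties for stochastic linear-quadratic optimal control problems*, Chinese Ann. Math. Ser. B, 43 (2022), pp. 999–1022.

[15] J. Sun and J. Yong, *Linear quadratic stochastic differential games: Open-loop and closed-loop saddle points*, SIAM J. Control Optim., 52 (2014), pp. 4082–4121.

[16] F. Takens, *Detecting strange attractors in turbulence*, in Dynamical Systems and Turbulence, Warwick 1980, Lecture Notes in Math. 898, Springer, Berlin, 1981, pp. 366–381.

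[17] T. Tao, *On the universality of the incompressible Euler equation on compact manifolds*, Discrete Contin. Dyn. Syst., 38 (2018), pp. 1553–1565.

[18] F. Torres de Lizaur, *Chaos in the incompressible Euler equation on manifolds of high dimension*, Invent. Math., 228 (2022), pp. 687–715.

[19] W. Tucker, *A rigorous ODE solver and Smale's 14th problem*, Found. Comput. Math., 2 (2002), pp. 53–117.

[20] H. Wang, J. Sun, and J. Yong, *Weak closed-loop solvability of stochastic linear-quadratic optimal control problems*, Discrete Contin. Dyn. Syst., 39 (2019), pp. 2785–2805.

[21] J. Yong, *Linear forward-backward stochastic differential equations*, Appl. Math. Optim., 39 (1999), pp. 93–119.

[22] F. Zhang, Z. Yang, and Q. Meng, *Degenerate Stochastic Linear–Quadratic Control and Backward Stochastic Riccati Equations with Compensating Measures*, preprint, arXiv:2612.01354, 2026.
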